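# Minimax direction finding under additive outliers and unknown compound-Gaussian noise via signed measure transforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Measure-transformed MUSIC resists outliers by weighting the snapshots, and its weight can be tuned to minimize an estimated mean-squared error. This leaves open how accurately any method can locate sources when a fraction $\epsilon$ of the snapshots contains outliers of arbitrary size and direction. We address this question for a fixed array, when the outliers are added to spherical compound-Gaussian noise and are independent of it. Using weights that change sign, we construct an estimator that needs crude bounds on the data scale and on an identifiability margin, but not the noise law, the signal law or $\epsilon$. For non-degenerate signals it is consistent for every $\epsilon<1/2$ and every texture distribution. Its error obeys an explicit bias–variance formula. For Gaussian signals we prove a matching lower bound, up to logarithmic factors in the sample size, over texture distribution functions that are specified within a factor of two. For fixed $\epsilon>0$ and regular noise, including Gaussian, $t$, stable and K-distributed noise, a second estimator attains the exact order of the minimax root mean-squared error. In K-distributed noise of shape $\nu<1$ this order is $N^{-1/(2\nu)}$ for $N$ snapshots, the same as without outliers.

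*Keywords:* Array processing; DOA estimation; Measure transform; Minimax estimation; Robust statistics

## 1. Introduction

Subspace methods such as MUSIC [1] obtain directions of arrival (DOAs) from the eigenvectors of a scatter matrix. The sample covariance is sensitive to outliers, so it is often replaced by a sign covariance [2] or an M-estimator [3]. Todros and Hero [4] proposed to weight the snapshots by a non-negative measure-transform (MT) function. Halay and Todros [5] found the asymptotic mean-squared error (MSE) of the resulting MT-MUSIC algorithm, and selected the MT-function by minimizing an empirical root MSE (RMSE).

The analysis in [5] requires the weighted covariance to have the correct noise subspace. This holds in spherical compound-Gaussian (CG) noise, whose large values have no preferred direction. An intermittent interferer or a sensor fault does have one. It generally tilts the eigenvectors by an amount that does not decrease with the sample size, and a bounded influence function only limits this bias. It is natural to ask whether the bias can be removed, and what accuracy is then possible. The same questions arise in robust subspace recovery from noisy data [6].

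If outliers may replace whole snapshots, consistent estimation is impossible [7]. In an array, however, interference is typically added to the noise. Statisticians call this mean-shift contamination and have studied it mainly for a location parameter. Cai and Jin [8] used high frequencies of the empirical characteristic function. Kotekal and Gao [9] found the minimax rate in scalar Gaussian noise, and Diakonikolas et al. [10] gave a multivariate algorithm based on Gaussian reweighting. General noise laws are treated in [11,12]. In [11] the noise law is known or can be sampled, and the upper and lower sample bounds are different powers of its characteristic function. Mean shifts in principal component analysis are considered in [13], under a random model for the shifts. Adaptation to unknown Gaussian scale mixtures is studied in [14,15], for a location parameter without outliers.

This paper treats an unknown subspace, unknown signals and an unknown CG noise law together. The attainable error is governed by

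$$
\inf_{T}\ \frac1T\left(\epsilon+\frac{1}{\phi(T)}\sqrt{\frac{b(T)}{N}}\right).
$$

Here $\phi$ is the characteristic function of the noise, and $b(T)$ is the probability that its component in the noise subspace has norm at most $1/T$. The infimum runs over the frequencies $T\ge1$ at which the second term in parentheses is at most one.

Under an identifiability margin, one estimator attains this error for every CG law and every $\epsilon$, up to a logarithmic factor in $N$ (Theorem 1). For Gaussian signals, no estimator improves on it beyond such factors when the texture distribution function is specified within a factor of two (Theorem 2). For regular noise and fixed $\epsilon>0$, the logarithms and the factor of two can both be removed (Theorem 3).

The estimators use MT-functions that are localized near a candidate subspace and oscillate across it. Oscillation removes the bias. Localization produces the factor $b(T)$, which a test at a single frequency lacks. Spherical symmetry makes the noise act identically on all candidates, so its law never has to be estimated. The lower bound uses the low-frequency matching idea of [9,11], together with a comparison between texture levels that recovers $b(T)$.

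Section 2 sets up the problem. Section 3 describes the estimators and states the theorems. Section 4 evaluates the bounds for standard noise laws, and Section 5 concludes. All proofs are collected in the Appendix.

## 2. Problem formulation

We first describe the observations, then the identifiability conditions, and finally the features of the noise that determine the error.

### 2.1. Array model

An array of $p$ sensors observes a known number $q<p$ of sources. Put $m\triangleq p-q$. The $N\ge3$ snapshots are

$$
\mathbf x_n=\mathbf v_n+\tau_n\mathbf z_n,\qquad \mathbf v_n=\mathbf A(\boldsymbol\theta)\mathbf s_n+\mathbf o_n, \tag{1}
$$

where $\mathbf A(\boldsymbol\theta)$ is the steering matrix, $\mathbf s_n$ is the signal and $\mathbf o_n$ is the outlier. The vectors $\mathbf z_n$ are $\mathcal{CN}(\mathbf 0,\mathbf I_p)$, and the textures $\tau_n>0$ have a common unknown distribution function $G$. All the variables $\mathbf v_n,\tau_n,\mathbf z_n$ are independent.

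No moments are assumed, and $\mathbf o_n$ may depend on $\mathbf s_n$. The $\mathbf v_n$ need not be identically distributed. In particular, they may form any deterministic sequence. Let $\mu$ be the average of their laws, let $V$ be the range of $\mathbf A(\boldsymbol\theta)$, and let $\epsilon\in[0,1]$ satisfy $\mu(\mathbb C^p\setminus V)\le\epsilon$.

The subspace $V$ belongs to a known compact family $\mathcal V$ of $q$-dimensional subspaces, with at least two members. The family of all such subspaces is allowed. Errors are measured by $d(V,W)\triangleq\|\mathbf P_V-\mathbf P_W\|\le1$, where $\mathbf P_W$ is the orthogonal projection onto $W$. We write $\mathbf P_W^\perp\triangleq\mathbf I_p-\mathbf P_W$.

For a half-wavelength uniform linear array (ULA), take $\mathcal V=\{V_{\boldsymbol\theta}:\boldsymbol\theta\in\Theta\}$, where $\Theta$ is a compact subset of $\{-\pi/2<\theta_1<\dots<\theta_q<\pi/2\}$. Confluent Vandermonde matrices with at most $p$ columns have full column rank, so $\boldsymbol\theta\mapsto V_{\boldsymbol\theta}$ is an injective immersion. Hence $d(V_{\boldsymbol\theta},V_{\boldsymbol\vartheta})\asymp\|\boldsymbol\theta-\boldsymbol\vartheta\|$ on $\Theta$, and bounds on $d$ are bounds on the DOA error.

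### 2.2. Identifiability conditions

The upper bounds use two conditions, with known constants $\eta,r\in(0,1]$:

**(A-1)** $G(1)\ge\eta$.

**(A-2)** For every $W\in\mathcal V\setminus\{V\}$,

$$
\int_V e^{-\|\mathbf v\|^2}d\mu(\mathbf v)\ \ge\ \eta+\mu\{\mathbf v:\|\mathbf P_W^\perp\mathbf v\|\le r\,d(V,W)\}. \tag{2}
$$

Condition A-1 fixes the unit of measurement. Condition A-2 says that $V$ carries more weighted mass than a thin tube around any competitor. The next statement covers the usual signal models.

**Proposition 1.** *Let $\mu=(1-\epsilon)S+\epsilon O$, where $S$ is the law of $\mathbf A(\boldsymbol\theta)\mathbf s$ and $O$ is a probability measure. Assume one of the following:*

1. *$\mathbf s$ lies in each proper subspace of $\mathbb C^q$ with probability zero.*
2. *The array is a ULA with $p\ge2q$, and $\mathbf s$ takes finitely many values, all with non-zero entries.*

*If $\epsilon\le\epsilon_0<1/2$, then A-1 and A-2 hold for some $\eta,r$ after the data are divided by a sufficiently large constant. These choices do not depend on $\epsilon$, $O$ or $\boldsymbol\theta\in\Theta$. If $O(W)=0$ for every $W\in\mathcal V$, the conclusion holds for any $\epsilon<1$, with choices that depend on $\epsilon$ and $O$.* [Proved in Appendix D.]

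For unrestricted outliers the threshold $1/2$ cannot be raised. A half-and-half mixture of two source configurations does not reveal which one is the signal.

### 2.3. The noise profile

**Definition 1.** For $T>0$, let

$$
\phi(T)\triangleq \mathrm E[e^{-T^2\tau^2}],\qquad b(T)\triangleq \mathrm P(\tau\|\mathbf P_V^\perp\mathbf z\|\le 1/T),\qquad \Psi(T)\triangleq\frac{\phi^2(T)}{b(T)}. \tag{3}
$$

With $\inf\emptyset=\infty$, the rate function is

$$
R(n,\epsilon)\triangleq\min\left\{1,\ \inf_{T\ge1:\ n\Psi(T)\ge1}\frac{\epsilon+(n\Psi(T))^{-1/2}}{T}\right\}. \tag{4}
$$

The critical frequency is $T_N\triangleq\sup(\{1\}\cup\{T\ge1:N\Psi(T)\ge1\})$.

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $p,q,\eta,r$.

A standard Gaussian vector in $\mathbb C^m$ has norm at most $y$ with probability of order $\min(1,y^{2m})$. Therefore

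$$
b(T)\asymp \mathrm E\min\{1,(T\tau)^{-2m}\},\qquad G(1/T)\le e\,\phi(T)\le Cb(T),\qquad \Psi(T)\le C\phi(T). \tag{5}
$$

Shifting a centered Gaussian vector can only reduce the probability of a centered ball [16]. Together with a change of scale, this gives, for every $q$-dimensional $W$ and every $\lambda\ge1$,

$$
\mathrm P(\|\mathbf P_W^\perp\mathbf x_n\|\le\lambda/T)\le b(T/\lambda)\le\lambda^{2m}b(T). \tag{6}
$$

The function $\Psi$ is continuous and positive, and it tends to zero at infinity. Thus $T_N$ is finite, $T_N\to\infty$, and $\epsilon/T_N\le R(N,\epsilon)\le2/T_N$.

## 3. Minimax optimization of signed measure transforms

This section introduces a family of signed MT-functions and selects their frequency from the data. It then compares the result with the best possible estimator.

### 3.1. A signed MT-function

Let $\mathbf e$ be uniform on the unit sphere of $\mathbb C^m$, and put $\Omega(y)\triangleq\mathrm E\cos(2y\,\mathrm{Re}\,e_1)$. The variable $\mathrm{Re}\,e_1$ has a density on $[-1,1]$. Hence $|\Omega|\le1$, $|\Omega'|\le2$ and

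$$
\Omega\ge0\ \text{on }[0,\tfrac12],\qquad \lim_{y\to\infty}\Omega(y)=0,\qquad 1-\Omega(y)\ge c\min(1,y^2). \tag{7}
$$

Fix a smooth radial probability density $\rho$ on $\mathbb C^m$, supported in $\{1/2\le\|\mathbf t\|\le1\}$. Define $h$ by

$$
h(\|\mathbf y\|)\triangleq\int e^{2i\,\mathrm{Re}\,\mathbf t^H\mathbf y}\rho(\mathbf t)\,d\mathbf t .
$$

This is a real Schwartz function of $\mathbf y$. Its integral is zero, so it changes sign.

**Definition 2.** The signed MT-function and the pseudo-spectrum at frequency $T$ are

$$
u_{W,T}(\mathbf x)\triangleq e^{-\|\mathbf x\|^2}h(T\|\mathbf P_W^\perp\mathbf x\|),\qquad \hat F_T(W)\triangleq\frac1N\sum_{n=1}^N u_{W,T}(\mathbf x_n). \tag{8}
$$

The first factor is the Gaussian MT-function of [4], and it limits the leverage of large outliers. The second factor is a band-pass filter across the candidate subspace.

Outliers can exploit the negative lobes of the filter, but only at a bounded number of dyadic frequencies $T=2^j$, $j\in\mathbb Z$. To quantify this, put $\xi_0\triangleq\eta^2/64$ and choose $a_0\ge1$ such that $|\Omega(y)|\le\eta/16$ for $y\ge\xi_0a_0$. Set

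$$
a_1\triangleq a_0/r,\qquad L\triangleq\lceil16\eta^{-1}\log_2(4a_0)\rceil. \tag{9}
$$

We discard the affected frequencies by a metric median, as in [17]. Given a dyadic $T$ and a non-empty compact set $\mathcal B\subseteq\mathcal V$, maximize each of

$$
\hat F_T,\ \hat F_{T/2},\ \dots,\ \hat F_{T/4^L}
$$

over $\mathcal B$. Around each of these $2L+1$ maximizers, take the smallest ball that contains $L+1$ of them. Let $\mathrm{med}(T,\mathcal B)$ be the maximizer whose ball is smallest.

If $L+1$ of the maximizers are within $\varrho$ of $V$, then

$$
d(\mathrm{med}(T,\mathcal B),V)\le3\varrho. \tag{10}
$$

Indeed, the selected ball has radius at most $2\varrho$ and contains one of those $L+1$ points.

### 3.2. Data-driven selection of the frequency

As in [5], all tuning uses the same snapshots as the estimator. Put $\ell\triangleq(\log N)/N$ and

$$
\hat M(T)\triangleq\max_{W\in\mathcal V}\hat F_T(W),\qquad \hat b(T)\triangleq\max_{W\in\mathcal V}\frac{\#\{n:\|\mathbf P_W^\perp\mathbf x_n\|\le1/T\}}{N},\qquad \hat\Delta(T)\triangleq\sqrt{(\hat b(T)+\ell)\ell}.
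$$

Let $\gamma$ be a large constant. A dyadic $T\ge2^{-L}$ is *admissible* if $\hat M(T)\ge\gamma\hat\Delta(T)$. For such $T$, put $\hat s(T)\triangleq\hat\Delta(T)/\hat M(T)$ and $\hat W_T\triangleq\mathrm{med}(T,\mathcal V)$.

The proof shows that $\gamma(\epsilon+\hat s(T))/T$ bounds the error of $\hat W_T$. This bound plays the part of the empirical RMSE in [5], with an added bias term. Since $\epsilon$ is unknown, we compare the frequencies in the manner of Lepski [18]:

$$
\hat V\in\arg\min_{W\in\mathcal V}\ \max_{T\ \text{admissible}}\big\{T\,d(W,\hat W_T)-\gamma\hat s(T)\big\}. \tag{11}
$$

If the admissible set is empty or infinite, $\hat V$ is a fixed member of $\mathcal V$.

**Theorem 1.** *Assume A-1 and A-2. There are constants $\gamma$ and $C$, depending only on $p,q,\eta,r$, such that with probability at least $1-1/N$,*

$$
d(\hat V,V)\le C\,R\!\left(\frac{N}{C\log N},\ \epsilon\right). \tag{12}
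$$

*In particular, $\hat V$ is consistent for every fixed $G$ when A-1 and A-2 hold for all $N$.* [Proved in Appendix A.]

### 3.3. A lower bound

The lower bounds already hold in the standard stochastic signal model:

**(B-1)** The array is a ULA, and $\Theta$ has non-empty interior.

**(B-2)** The $\mathbf v_n$ are i.i.d. with law $(1-\epsilon)S_{\boldsymbol\theta}+\epsilon O$. Here $O$ is arbitrary, and $S_{\boldsymbol\theta}$ is the law of $\mathbf A(\boldsymbol\theta)\mathbf s$, where $\mathbf s\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma_s)$ with $\boldsymbol\Sigma_s$ known and non-singular.

**Theorem 2.** *Assume A-1, B-1 and B-2, and let $\epsilon\in[0,1/2]$. There is a distribution function $G'$ with $G/2\le G'\le G$, possibly depending on $N$ and $\epsilon$, such that under the texture law $G'$ every estimator satisfies*

$$
\sup_{\boldsymbol\theta,O}\ \mathrm P\Big(\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\ge c\,R(CN\log^2N,\ \epsilon)\Big)\ge\frac14. \tag{13}
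$$

*Here $R$ is computed from $G$, and $c,C$ depend only on $p,\Theta,\boldsymbol\Sigma_s,\eta$. If $\epsilon>0$ and the constants may also depend on $\epsilon$, one can take $G'=G$.* [Proved in Appendix B.]

Every $G'$ between $G/2$ and $G$ has profile at least $\Psi/4$ and satisfies A-1 with $\eta/2$. By Proposition 1, Theorem 1 therefore applies uniformly to this model, in suitable units, for $\epsilon\le\epsilon_0<1/2$. So (4) is the minimax error over this class, up to constants and logarithmic factors in the sample size. This includes the outlier-free case $\epsilon=0$.

### 3.4. Exact order of the minimax RMSE

Call $G$ *regular* if there are $B,\beta>0$ such that

$$
\Psi(\lambda T)\le B\lambda^{-\beta}\Psi(T)\qquad\text{for all }\lambda,T\ge1. \tag{14}
$$

For regular noise, a coarse-to-fine search removes the logarithm. Put $a_2\triangleq3\cdot4^La_1$, take any $W_0\in\mathcal V$, and for $j\ge1$ define

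$$
\mathcal B_j\triangleq\{W\in\mathcal V:d(W,W_{j-1})\le a_22^{1-j}\},\qquad W_j\triangleq\mathrm{med}(2^j,\mathcal B_j). \tag{15}
$$

The radii are summable, so $\tilde V\triangleq\lim_jW_j$ exists. No stopping rule is needed, because steps beyond the critical frequency move the estimate by only $O(1/T_N)$ in total. The procedure does not use $G$, $B$, $\beta$ or $\epsilon$.

**Theorem 3.** *Let $G$ be regular and satisfy A-1.*

1. *Under A-2, $\mathrm E[d^2(\tilde V,V)]\le C\,T_N^{-2}$, where $C$ depends only on $p,q,\eta,r,B,\beta$.*
2. *Under B-1 and B-2 with fixed $\epsilon\in(0,1/2]$, every estimator satisfies $\sup_{\boldsymbol\theta,O}\mathrm E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\ge c\,T_N^{-2}$, even if it knows $G$. Here $c$ depends only on $p,\Theta,\boldsymbol\Sigma_s,\eta,B,\beta,\epsilon$.*

[Proved in Appendix C.]

Thus, in the model B-1, B-2 with regular noise and fixed $\epsilon\in(0,1/2)$, the minimax RMSE has exact order $1/T_N$. Not knowing the noise law costs only a constant factor.

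## 4. Examples

We evaluate the bounds for the three noise families examined in [5] and for spherical stable noise. Constants in this section may depend on the noise parameters.

### 4.1. Rates for standard noise laws

For Gaussian, $t$ and $\alpha$-stable noise, $\mathrm E[\tau^{-2m}]$ is finite, so $b(T)\asymp T^{-2m}$ for $T\ge1$. Up to powers of $T$, the function $\phi(T)$ equals $e^{-cT^2}$, $e^{-cT}$ and $e^{-cT^\alpha}$, respectively.

For K-distributed noise, $\tau^2$ is gamma distributed with shape $\nu$, and $\phi(T)\asymp T^{-2\nu}$. By (5), $b(T)\asymp T^{-2\min(\nu,m)}$ if $\nu\ne m$. At $\nu=m$, the function $b$ has an extra factor $\log(2T)$.

All these laws are regular. Minimizing (4) gives Table 1. In the fourth row the minimum is attained, up to constants, at $T_N$. In the other rows one balances $\epsilon$ against $(N\Psi(T))^{-1/2}$, subject to $T\ge1$.

**Table 1.** Orders for large $N$. The middle column is uniform in $\epsilon\in[0,1/2]$. The last column is the minimax RMSE under B-1 and B-2 for fixed $\epsilon\in(0,1/2)$.

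| Noise | $R(N,\epsilon)$ | $1/T_N$ |
|---|---|---|
| Gaussian | $N^{-1/2}+\epsilon/\sqrt{\log(e+N\epsilon^2)}$ | $(\log N)^{-1/2}$ |
| $t$, any degrees of freedom | $N^{-1/2}+\epsilon/\log(e+N\epsilon^2)$ | $(\log N)^{-1}$ |
| $\alpha$-stable | $N^{-1/2}+\epsilon/\log^{1/\alpha}(e+N\epsilon^2)$ | $(\log N)^{-1/\alpha}$ |
| K, $\nu\le1$ and $\nu<m$ | $N^{-1/(2\nu)}$ | $N^{-1/(2\nu)}$ |
| K, $1<\nu<m$ | $N^{-1/2}+\epsilon(1+N\epsilon^2)^{-1/(2\nu)}$ | $N^{-1/(2\nu)}$ |
| K, $\nu>m$ | $N^{-1/2}+\epsilon(1+N\epsilon^2)^{-1/(4\nu-2m)}$ | $N^{-1/(4\nu-2m)}$ |

The Gaussian row has the same form as the scalar location rate of [9] for $\epsilon$ bounded away from $1/2$. The last two rows show that adding sensors can improve the exponent, until $m$ exceeds $\nu$.

### 4.2. Comparison with outlier-free data

Consider K-distributed noise with $\nu<1$. Suppose that there are no outliers and that the Gaussian signals and the textures are revealed. Two DOA vectors at distance $\delta$ then have squared Hellinger distance at most $C\,\mathrm E\min(1,\delta^2/\tau^2)\asymp\delta^{2\nu}$ per snapshot. The error is therefore at least of order $N^{-1/(2\nu)}$, which is the non-regular rate studied in [19]. Theorem 3 attains this order without the side information and with any fixed fraction $\epsilon<1/2$ of arbitrary outliers.

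The main K-noise experiment in [5] has $p=16$, $q=5$, 4-QAM signals and $\nu=1$. In that setting, Proposition 1 and Theorem 3 give an RMSE of $O(N^{-1/2})$, even when 49% of the snapshots contain arbitrary additive outliers.

These polynomial rates rely on textures close to zero. A thermal noise floor eventually makes $1/T_N$ logarithmic. The constants in Theorems 1 and 2 do not depend on $G$ beyond A-1, so these theorems also cover the transition.

### 4.3. Computational load

For a given candidate subspace, evaluating (8) takes $O(Npq)$ operations once an orthonormal basis is available. Each maximization is a $q$-dimensional DOA search, as in maximum-likelihood estimation, whereas MUSIC needs only a one-dimensional search. The constants in the proofs are conservative, and no claim is made about numerical performance at moderate $N$.

## 5. Conclusion

Under an identifiability margin, signed measure transforms remove the bias caused by arbitrary additive outliers in unknown spherical CG noise. The profile $\Psi=\phi^2/b$ determines the minimax error in the sense of Theorems 1 and 2. For regular noise and a fixed outlier fraction, it gives the exact order of the minimax RMSE. The sharp logarithmic factors for irregular noise or vanishing $\epsilon$, and the dependence on the array size, remain open.

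## Appendix

### A. Proof of Theorem 1

Two lemmas are needed. The first describes the mean pseudo-spectrum $F_T\triangleq\mathrm E\hat F_T$, and the second controls its fluctuations.

**Lemma 1.** *There is a non-increasing function $\Phi\ge c\phi$, tending to zero at infinity, such that $|F_T|\le\Phi(T)$. For $W\in\mathcal V$ and $d=d(V,W)$, the following hold.*

1. *If $Td\le a_1$, then $F_T(V)-F_T(W)\ge\Phi(T)(cT^2d^2-\epsilon Td)$.*
2. *For all dyadic $T$ outside a set of at most $L$ exceptional values, which does not depend on $W$, we have $F_T(V)\ge\eta\Phi(T)/2$, and*
$$F_T(V)-F_T(W)\ge\eta\Phi(T)/2\qquad\text{whenever }Td\ge a_1.$$

**Proof.** Put $\kappa\triangleq1/(1+\tau^2)$. Completing the square gives, for bounded $f$ and fixed $\mathbf v,\tau$,

$$
\mathrm E\big[e^{-\|\mathbf v+\tau\mathbf z\|^2}f(\mathbf v+\tau\mathbf z)\big]=\kappa^pe^{-\kappa\|\mathbf v\|^2}\,\mathrm Ef\big(\kappa\mathbf v+\sqrt{1-\kappa}\,\mathbf z\big).
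$$

Let $\Phi(T)$ be the total mass of the measure

$$
\kappa^pe^{-(1-\kappa)T^2\|\mathbf t\|^2}\rho(\mathbf t)\,d\mathbf t\,dG(\tau). \tag{16}
$$

Write $\tilde{\mathrm P}$ and $\tilde{\mathrm E}$ for probability and expectation under its normalization, and put $\xi\triangleq\kappa\|\mathbf t\|\le\kappa\le1$. Inserting the Fourier representation of $h$ and averaging over the direction of $\mathbf t$ yields

$$
F_T(W)=\Phi(T)\,\tilde{\mathrm E}[I(W)],\qquad I(W)\triangleq\int e^{-\kappa\|\mathbf v\|^2}\Omega(\xi T\|\mathbf P_W^\perp\mathbf v\|)\,d\mu(\mathbf v). \tag{17}
$$

Thus $|F_T|\le\Phi(T)$, and $\Phi$ decreases to zero. By A-1,

$$
\Phi(T)\ge2^{-p}\,\mathrm E[e^{-T^2\tau^2};\tau\le1]\ge2^{-p}\eta\,\phi(T).
$$

If $\xi<\xi_0$, then $\kappa<2\xi_0$. For each $\mathbf t$, the weight in (16) is then at most $(4\xi_0)^p$ times its value at any $\tau\le1$. Hence

$$
\tilde{\mathrm P}(\xi<\xi_0)\le4\xi_0/\eta=\eta/16. \tag{18}
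$$

*Part 1.* For $\mathbf v\in V$, the integrand of $I(V)-I(W)$ is

$$
e^{-\kappa\|\mathbf v\|^2}\big(1-\Omega(\xi T\|\mathbf P_W^\perp\mathbf v\|)\big)\ge0.
$$

For $W\ne V$, condition A-2 shows that $e^{-\kappa\|\mathbf v\|^2}$ has integral at least $\eta$ over $\{\mathbf v\in V:\|\mathbf P_W^\perp\mathbf v\|>rd\}$. By (7) and (18), the points of $V$ contribute at least $c\min\{1,(\xi_0rTd)^2\}\ge cT^2d^2$ to $\tilde{\mathrm E}[I(V)-I(W)]$.

For $\mathbf v\notin V$, the integrand has absolute value at most $2\kappa Td\|\mathbf v\|e^{-\kappa\|\mathbf v\|^2}\le Td$. These points have mass at most $\epsilon$, which proves Part 1.

*Part 2.* Call $T$ exceptional if

$$
\mu\{1/2<T\|\mathbf P_V^\perp\mathbf v\|<a_0\}>\eta/16.
$$

Each $\mathbf v$ belongs to these shells for at most $\log_2(4a_0)$ dyadic values of $T$. So at most $L$ values are exceptional.

Let $T$ be non-exceptional, let $\xi\ge\xi_0$, and put $w\triangleq\int_Ve^{-\|\mathbf v\|^2}d\mu\ge\eta$. The integrand of $I(V)$ is non-negative inside the inner radius of the shell, and at least $-\eta/16$ beyond its outer radius. Hence $I(V)\ge w-2\eta/16$.

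If $Td\ge a_1$, every point outside the tube in (2) has $T\|\mathbf P_W^\perp\mathbf v\|\ge a_0$. Hence $I(W)\le w-\eta+\eta/16$.

Both $I(V)$ and $I(V)-I(W)$ are therefore at least $13\eta/16$ when $\xi\ge\xi_0$. They are always at least $-2$. By (18), their means are at least $\frac{15}{16}\cdot\frac{13}{16}\eta-\frac18\eta\ge\eta/2$. □

We shall use the following fact. Rotating through the principal angles between two $q$-dimensional subspaces gives a skew-Hermitian matrix $\mathbf X$ with [20]

$$
W=e^{\mathbf X}V,\qquad\|\mathbf X\|=\arcsin d(V,W)\le\tfrac\pi2d(V,W). \tag{19}
$$

**Lemma 2.** *Put $\Delta(T)\triangleq\sqrt{(b(T)+\ell)\ell}$ and $Z_T\triangleq\hat F_T-F_T$. There is a constant $C_1$ such that, with probability at least $1-1/N$, for all $T>0$ and $W\in\mathcal V$,*

$$
|Z_T(W)|\le C_1\Delta(T),\qquad |Z_T(W)-Z_T(V)|\le C_1T\,d(V,W)\Delta(T), \tag{20}
$$

*and $C_1^{-1}\le\hat\Delta(T)/\Delta(T)\le C_1$.*

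**Proof.** Let $\hat P$ be the empirical measure of the snapshots and $\bar P$ its expectation. Consider the sets

$$
E=\{\mathbf x:\ \|\mathbf x\|\le y_1,\ \ \|\mathbf P_W^\perp\mathbf x\|\le y_2,\ \ \mathbf x^H\mathbf M\mathbf x\ge y_3\|\mathbf x\|\|\mathbf P_W^\perp\mathbf x\|\},
$$

where $W$ is any $q$-dimensional subspace, $\mathbf M$ is Hermitian, $y_1\in[0,\infty]$ and $y_2,y_3\ge0$. Each is defined by at most four polynomial inequalities of degree at most four. These sets form a Vapnik–Chervonenkis class, so they cut at most $(2N)^C$ subsets from any $2N$ points [21, Section 2.6].

We claim that, with probability at least $1-1/N$,

$$
\sup_E\Big|\sqrt{\hat P(E)}-\sqrt{\bar P(E)}\Big|\le C\sqrt\ell. \tag{21}
$$

We include the usual symmetrization argument because the snapshots need not be identically distributed. Let $n_E$ and $n'_E$ count the points of $E$ in the sample and in an independent copy. Given the unordered pairs $\{\mathbf x_n,\mathbf x_n'\}$, the difference $n_E-n_E'$ is a sum of at most $n_E+n'_E$ independent signs. Hoeffding's inequality and a union bound give

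$$
\sup_E\big|\sqrt{n_E}-\sqrt{n_E'}\big|\le C\sqrt{\log N}
$$

with probability at least $1-1/(2N)$. For each fixed $E$ we have $\mathrm{Var}(n'_E)\le\mathrm E n'_E$. So $|\sqrt{n'_E}-\sqrt{\mathrm E n'_E}|\le\sqrt2$ with probability at least $1/2$. Applying this, conditionally on the first sample, to a set that violates (21) proves the claim.

Assume (21). By (6), any $E$ with $y_2=y/T$ satisfies

$$
|(\hat P-\bar P)(E)|\le C(1+y)^m\Delta(T). \tag{22}
$$

Now consider a function

$$
f(\mathbf x)=f_1(\|\mathbf x\|)\,f_2(T\|\mathbf P_W^\perp\mathbf x\|)\,\chi(\mathbf x),
$$

where $f_1,f_2$ are fixed Schwartz functions. Here $\chi$ is either $1$ or a ratio $\mathbf x^H\mathbf M\mathbf x/(\|\mathbf x\|\|\mathbf P_W^\perp\mathbf x\|)$ bounded by one in absolute value, with $0/0=0$. Use the representations

$$
f_i(y)=-\int_0^\infty f_i'(y')\mathbb 1\{y\le y'\}\,dy',\qquad \chi=\int_0^1\big(\mathbb 1\{\chi\ge y\}-\mathbb 1\{-\chi\ge y\}\big)dy.
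$$

They express $f$ as a signed mixture of indicators of the sets $E$. Integrating (22) gives $|(\hat P-\bar P)f|\le C\Delta(T)$. The choice $f=u_{W,T}$ proves the first bound in (20).

For the second, put $W_s=e^{s\mathbf X}V$ with $\mathbf X$ from (19). Then

$$
\frac{d}{ds}u_{W_s,T}(\mathbf x)=T\|\mathbf X\|\cdot\|\mathbf x\|e^{-\|\mathbf x\|^2}h'(T\|\mathbf P_{W_s}^\perp\mathbf x\|)\,\chi(\mathbf x),
$$

where $\chi$ corresponds to $\mathbf M=(\mathbf X\mathbf P_{W_s}^\perp-\mathbf P_{W_s}^\perp\mathbf X)/(2\|\mathbf X\|)$ and satisfies $|\chi|\le1$. This is $T\|\mathbf X\|$ times a function of the preceding form. Integration over $s\in[0,1]$ gives the bound.

Finally, $\bar P\{\|\mathbf P_W^\perp\mathbf x\|\le1/T\}$ is at most $b(T)$ for every $W$, and at least $\eta b(T)$ for $W=V$. By (21), $\hat b(T)+\ell\asymp b(T)+\ell$. □

**Proof of the theorem.** Work on the event of Lemma 2, and take $\gamma\ge2C_1^2$. If $T$ is admissible, then

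$$
\Phi(T)\ge\hat M(T)-C_1^2\hat\Delta(T)\ge\hat M(T)/2\ge\gamma\ell/2.
$$

Since $\Phi$ tends to zero, only finitely many frequencies are admissible.

Let $T$ be admissible, and let $T'$ be one of $T,T/2,\dots,T/4^L$. By (6) and the monotonicity of $\Phi$,

$$
\frac{\Delta(T')}{\Phi(T')}\le4^{Lm}\frac{\Delta(T)}{\Phi(T)}\le2\cdot4^{Lm}C_1\hat s(T).
$$

Since $\hat s(T)\le1/\gamma$, a large $\gamma$ ensures that $C_1\Delta(T')<\eta\Phi(T')/4$.

Suppose that $T'$ is not exceptional. Let $W$ maximize $\hat F_{T'}$, and put $d=d(V,W)$. Part 2 of Lemma 1 gives $T'd<a_1$. Part 1 and (20) then give

$$
0\ge\hat F_{T'}(V)-\hat F_{T'}(W)\ge\Phi(T')\big(cT'^2d^2-\epsilon T'd\big)-C_1T'd\,\Delta(T').
$$

Hence $d\le C(\epsilon+\hat s(T))/T$, with $C$ independent of $\gamma$. At least $L+1$ of the frequencies $T'$ are non-exceptional. By (10), for $\gamma$ large enough,

$$
d(\hat W_T,V)\le\gamma(\epsilon+\hat s(T))/T\qquad\text{for all admissible }T.
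$$

The objective in (11) is thus at most $\gamma\epsilon$ at $V$, and so also at $\hat V$. The triangle inequality gives

$$
d(\hat V,V)\le2\gamma(\epsilon+\hat s(T))/T\qquad\text{for all admissible }T. \tag{23}
$$

It remains to find a good admissible frequency. Put $n=1/(C_2\ell)$ with $C_2$ large, and let $T\ge1$ be any real number with $n\Psi(T)\ge1$. By (5),

$$
\frac{\Delta(T)}{\phi(T)}\le\sqrt{\frac{\ell}{\Psi(T)}}+\frac{C\ell}{\Psi(T)}\le C\sqrt{\frac{\ell}{\Psi(T)}}\le\frac{C}{\sqrt{C_2}}.
$$

Among the $L+1$ largest dyadic numbers not exceeding $T$, choose a non-exceptional $T'$. Then $T'\ge2^{-L}$, $T'\ge2^{-L-1}T$, and $\Delta(T')/\Phi(T')\le C\sqrt{\ell/\Psi(T)}$.

For large $C_2$, Lemmas 1 and 2 give $\hat M(T')\ge\eta\Phi(T')/4$, and hence

$$
\hat\Delta(T')/\hat M(T')\le C\sqrt{\ell/\Psi(T)}\le1/\gamma.
$$

So $T'$ is admissible, and (23) yields $d(\hat V,V)\le C(\epsilon+(n\Psi(T))^{-1/2})/T$. Taking the infimum over $T$ and using $d\le1$ proves (12). □

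### B. Proof of Theorem 2

In this appendix, constants depend on $p,\Theta,\boldsymbol\Sigma_s,\eta$. Fix an interior point $\boldsymbol\theta_0$ of $\Theta$. For small $\delta>0$, let $\boldsymbol\theta_1\in\Theta$ be at distance $\delta$ from it. Write $\mathbf A_i=\mathbf A(\boldsymbol\theta_i)$ and $S_i=S_{\boldsymbol\theta_i}$, so that $\|\mathbf A_1-\mathbf A_0\|\le C\delta$.

**Lemma 3.** *There is a constant $c_1\in(0,1)$ with the following property. Let $t\ge1$ be dyadic and let $0<\delta\le c_1$. Suppose that $t=1$ or $\delta t\le c_1\epsilon$. Then there are outlier laws $O_0,O_1$ and a texture law $G/2\le G'\le G$ whose snapshot densities $f_0,f_1$ satisfy, for every dyadic $\bar T\ge t$,*

$$
\left(\int\frac{(f_1-f_0)^2}{f_0+f_1}\right)^{1/2}\le C\sum_{\substack{T\ \mathrm{dyadic}\\ t\le T\le\bar T}}\min(1,\delta T)\sqrt{\Psi(T)}+C\sqrt{b(\bar T)}. \tag{24}
$$

*If $\epsilon>0$ and $C$ may depend on $\epsilon$, one can take $G'=G$.*

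**Proof.** *Step 1: construction.* If $t=1$, take $O_i=S_i$ and $G'=G$, and let $\Xi$ be the unit mass at the origin.

Suppose that $t>1$, and put $U=8t$. For small $c_1$ we have $\delta U\le1$. Let

$$
\omega(\mathbf v)\propto U^{2p}(1+U^2\|\mathbf v\|^2)^{-(2p+1)/2}
$$

be the spherical Cauchy density of scale $1/U$ on $\mathbb C^p$. It is a Gaussian scale mixture, and

$$
\omega*\omega\le2\omega,\qquad \omega(\mathbf v-\mathbf y)\le C(1+U\|\mathbf y\|)^{2p+1}\omega(\mathbf v). \tag{25}
$$

Put $Q(\mathbf v)\triangleq\mathrm E[(1+\|\mathbf s\|)^{2p+2}\omega(\mathbf v-\mathbf A_0\mathbf s)]$. For any smooth $\psi$ and any $K>0$, the mean value theorem and (25) show that

$$
\|\nabla\psi\|\le KU\omega\quad\Longrightarrow\quad|(S_1-S_0)*\psi|\le CK\delta U\,Q. \tag{26}
$$

Let $\Gamma$ be the law of $2\mathbf A_0\mathbf s$ convolved with $\omega$. Comparison of the Gaussian densities of $\mathbf s$ and $2\mathbf s$, and the Cauchy–Schwarz inequality, give

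$$
S_0*\omega\le Q\le C\Gamma,\qquad\int\frac{Q^2}{S_0*\omega}\le\mathrm E(1+\|\mathbf s\|)^{4p+4}\le C. \tag{27}
$$

Fix a real Schwartz function $J_1$ on $\mathbb C^p$ such that $\int J_1(\mathbf v)e^{2i\,\mathrm{Re}\,\mathbf y^H\mathbf v}d\mathbf v=1$ for $\|\mathbf y\|\le1$. Put $J(\mathbf v)=U^{2p}J_1(U\mathbf v)$ and $\Lambda=(S_1-S_0)*J$. Then $\int\Lambda=0$. By (26) and (27), $|\Lambda|\le\epsilon\Gamma$ when $c_1$ is small. Therefore

$$
O_0\triangleq\Gamma+\frac{1-\epsilon}{2\epsilon}\Lambda,\qquad O_1\triangleq\Gamma-\frac{1-\epsilon}{2\epsilon}\Lambda
$$

are probability densities. The laws $\mu_i=(1-\epsilon)S_i+\epsilon O_i$ satisfy

$$
\mu_1-\mu_0=(1-\epsilon)(S_1-S_0-\Lambda),\qquad \mu_0+\mu_1=(1-\epsilon)(S_0+S_1)+2\epsilon\Gamma. \tag{28}
$$

Let $\Xi$ be the equal mixture of $\omega$ and the unit mass at the origin, and add an independent vector of law $\Xi$ to the noise. The noise remains CG. Its texture never decreases and is unchanged with probability $1/2$, so $G/2\le G'\le G$. For the last assertion of the lemma, let $\Xi$ be the unit mass at the origin instead.

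*Step 2: a fixed texture.* Let $g_\tau$ be the density of $\tau\mathbf z$, and define

$$
D_\tau=(\mu_1-\mu_0)*\Xi*g_\tau,\qquad P_\tau=(\mu_0+\mu_1)*\Xi*g_\tau,\qquad \mathcal D^2(\tau)=\int D_\tau^2/P_\tau.
$$

We claim that

$$
\mathcal D(\tau)\le C\min(1,\delta/\tau)\exp\{-8t^2\min(\tau^2,1)\}. \tag{29}
$$

The discrepancy $\int(f-g)^2/(f+g)$ is jointly convex. It lies between $\int(\sqrt f-\sqrt g)^2$ and twice that quantity. Conditioning on $\mathbf s$ and on the vector of law $\Xi$ therefore gives

$$
\int\frac{((S_1-S_0)*\Xi*g_\tau)^2}{(S_0+S_1)*\Xi*g_\tau}\le4\,\mathrm E\big[1-e^{-\|(\mathbf A_1-\mathbf A_0)\mathbf s\|^2/(4\tau^2)}\big]\le C\min(1,\delta^2/\tau^2). \tag{30}
$$

This proves (29) for $t=1$.

For $t>1$, (25) and (28) give

$$
P_\tau\ge c\,S_0*\omega*g_\tau\ge c(1+\tau U)^{-2p-1}S_0*\omega. \tag{31}
$$

The first inequality uses the component $\omega$ of $\Xi$. If $\Xi$ is the unit mass, it follows instead from the term $2\epsilon\Gamma$ and (27), with a constant that depends on $\epsilon$.

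If $\tau U\le1$, the function $\psi=J*\Xi*g_\tau$ satisfies the hypothesis of (26) with $K=C$. Together, (27), (28), (30) and (31) give $\mathcal D(\tau)\le C\min(1,\delta/\tau)+C\delta U$. This implies (29), because $\delta U\le\min(1,\delta/\tau)$.

If $\lambda\triangleq\tau U>1$, take $\psi=(g_\tau-J*g_\tau)*\Xi$, so that $D_\tau=(1-\epsilon)(S_1-S_0)*\psi$. After rescaling to $U=1$, the Fourier transform of $g_\tau-J*g_\tau$ is $(1-\hat J_1(\mathbf y))e^{-\lambda^2\|\mathbf y\|^2}$. It vanishes on the unit ball, so each of its Schwartz seminorms is $O(e^{-\lambda^2/2})$. Thus (26) applies with $K=Ce^{-\lambda^2/2}$, and

$$
\mathcal D(\tau)\le C\delta U\lambda^{p+1/2}e^{-\lambda^2/2}\le C(\delta/\tau)e^{-\lambda^2/8}.
$$

Since $\lambda^2/8=8t^2\tau^2$ and $\delta/\tau\le1$, (29) follows.

*Step 3: comparison between textures.* The measure $(\mu_0+\mu_1)*\Xi$ is a mixture of translates of Gaussian laws of rank $q$, whose non-zero covariance eigenvalues are bounded below. Increasing a complex Gaussian covariance from $\mathbf C$ to $\mathbf C'\succeq\mathbf C$ multiplies the density at each point by at least $\det\mathbf C/\det\mathbf C'$. Hence

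$$
P_{\tau'}\ge c(\tau/\tau')^{2m}P_\tau\qquad\text{for }\tau\le\tau'\le1. \tag{32}
$$

Write $\|f\|_*^2\triangleq\int f^2/(f_0+f_1)$. For an interval $I$, put $D_I=\int_ID_\tau\,dG$ and $P_I=\int_IP_\tau\,dG$. For $I=(0,\infty)$ these equal $f_1-f_0$ and $f_0+f_1$. By Cauchy–Schwarz,

$$
\|D_I\|_*^2\le\int D_I^2/P_I\le\int_I\mathcal D^2(\tau)\,dG(\tau). \tag{33}
$$

Let $I=(\sigma/2,\sigma]$, where $\sigma\le1$ is dyadic, and suppose that $I$ has probability $w>0$. Put $k_\sigma=\mathrm E[(\sigma/\tau)^{2m};\sigma<\tau\le1]$. Averaging (32) over $\tau\in I$ and integrating over $\tau'\in(\sigma,1]$ gives

$$
f_0+f_1\ge c\,\frac{w+k_\sigma}{w}\,P_I.
$$

By A-1 and (5), $G(\sigma)+k_\sigma\ge c\,b(1/\sigma)$. Since $w^2/(w+k_\sigma)$ increases with $w$, and $w\le G(\sigma)$, we obtain

$$
\|D_I\|_*^2\le\frac{Cw^2}{w+k_\sigma}\sup_I\mathcal D^2\le\frac{C\,G^2(\sigma)}{b(1/\sigma)}\sup_I\mathcal D^2. \tag{34}
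$$

*Step 4: summation.* We use (29), (33) and (34) on four ranges of $\tau$.

- On $I=(1,\infty)$, we have $\|D_I\|_*\le C\delta e^{-8t^2}$. This is at most $C\min(1,\delta t)\sqrt{\Psi(t)}$, because $\sqrt{\Psi(t)}\ge\phi(t)\ge\eta e^{-t^2}$.
- For $1/t\le\sigma\le1$, use $G(\sigma)\le e^{t^2\sigma^2}\phi(t)$ and $b(1/\sigma)\ge b(t)$. This gives $\|D_I\|_*\le Ce^{-t^2\sigma^2}\min(1,\delta t)\sqrt{\Psi(t)}$. The factors $e^{-t^2\sigma^2}$ have a bounded sum.
- For $1/\bar T\le\sigma<1/t$, (5) gives $\|D_I\|_*\le C\min(1,\delta/\sigma)\sqrt{\Psi(1/\sigma)}$.
- On $I=(0,1/(2\bar T)]$, we have $\|D_I\|_*^2\le CG(1/\bar T)\le Cb(\bar T)$.

The triangle inequality yields (24). □

**Proof of the theorem.** Put $n=C_3N\log^2N$ and $R=R(n,\epsilon)$, and let $\delta=c_1R/4$. Let $t$ be the least dyadic number that is at least $\max(1,2\epsilon/R)$. Either $t=1$ or $t<4\epsilon/R$, so Lemma 3 applies. In both cases $t\le1/\delta$.

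By (4), every $T\ge t$ satisfies either $n\Psi(T)<1$ or $(n\Psi(T))^{-1/2}\ge TR-\epsilon\ge TR/2$. Consequently,

$$
\min(1,\delta T)\sqrt{\Psi(T)}\le2/\sqrt n\qquad\text{for all }T\ge t. \tag{35}
$$

For $T\ge1/\delta$, this gives $\phi(T)\le2\sqrt{b(T)/n}$. By (5), for $\lambda\ge1$,

$$
b(\lambda T)\le C\phi(T)+C\lambda^{-2m}b(T).
$$

With $\lambda$ a large dyadic constant, it follows that $b(\lambda T)\le b(T)/2+C/n$ for $T\ge1/\delta$. After $\lceil\log_2n\rceil$ iterations we obtain a dyadic $\bar T$ with $t\le\bar T\le n^C/\delta$ and $b(\bar T)\le C/n$.

Use this $\bar T$ in (24). The terms with $T\le1/(\delta\sqrt n)$ sum to at most $C/\sqrt n$, because $\Psi$ is bounded. There are at most $C\log n$ other terms, and (35) bounds each of them. Hence

$$
\int(\sqrt{f_1}-\sqrt{f_0})^2\le\frac{C\log^2n}{n}\le\frac1{4N}
$$

when $C_3$ is large. The two $N$-fold product laws are then at total variation distance at most $1/2$. By the two-point argument [22, Chapter 2], any estimator has error at least $\delta/2$, with probability at least $1/4$, under one of them. □

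### C. Proof of Theorem 3

The upper bound rests on a local version of Lemma 2 that has no logarithm.

**Lemma 4.** *For $T\ge1$, let $\mathcal E_T$ be the event that $|Z_T(W)|<\eta\Phi(T)/4$ whenever $d(V,W)\le4a_2/T$. For every integer $k\ge1$,*

$$
\mathrm P(\mathcal E_T^c)\le C_k(N\Psi(T))^{-k}.
$$

**Proof.** By (19), these subspaces have the form $W=e^{\mathbf X/T}V$. Here $\mathbf X$ lies in a fixed Euclidean ball of the $p^2$-dimensional real space of skew-Hermitian matrices. In this parametrization,

$$
u_{W,T}(\mathbf x)=e^{-\|\mathbf x\|^2}h\big(\|T\mathbf P_V^\perp e^{-\mathbf X/T}\mathbf x\|\big).
$$

Each $\mathbf X$-derivative of positive order of $T\mathbf P_V^\perp e^{-\mathbf X/T}\mathbf x$ is bounded by $C\|\mathbf x\|$. The Gaussian factor absorbs powers of $\|\mathbf x\|$, and $\mathbf y\mapsto h(\|\mathbf y\|)$ is a Schwartz function. So every $\mathbf X$-derivative of $u_{W,T}$ of order at most $p^2$ is bounded by

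$$
C(1+T\|\mathbf P_W^\perp\mathbf x\|)^{-m-1}.
$$

By (6), the second and $2k$-th moments of this bound at $\mathbf x=\mathbf x_n$ are at most $C_kb(T)$.

Rosenthal's inequality [23] states that independent centered variables satisfy

$$
\mathrm E\Big|\sum_n Y_n\Big|^{2k}\le C_k\Big\{\Big(\sum_n\mathrm EY_n^2\Big)^k+\sum_n\mathrm E|Y_n|^{2k}\Big\}.
$$

Apply it to each derivative of $Z_T$. Then use the Sobolev inequality $\sup|f|^{2k}\le C_k\sum_{|\alpha|\le p^2}\int|\partial^\alpha f|^{2k}$ on the ball. This gives

$$
\mathrm E\sup_{d(V,W)\le4a_2/T}|Z_T(W)|^{2k}\le C_k\big\{(b(T)/N)^k+b(T)N^{1-2k}\big\}.
$$

Since $\Phi\ge c\phi\ge c\Psi$, Markov's inequality bounds $\mathrm P(\mathcal E_T^c)$ by

$$
C_k\big\{(N\Psi(T))^{-k}+(N\Psi(T))^{1-2k}\big\}.
$$

This proves the claim when $N\Psi(T)\ge1$. Otherwise the claim is trivial. □

**Proof of the theorem.** *Part 1.* We may assume that $T_N>1$, so that $N\Psi(T_N)\ge1$.

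Suppose that $\mathcal E_T$ holds for all dyadic $T\in[1,2^j]$. We show by induction that $d(W_i,V)\le a_22^{-i}$ for $i\le j$. This is trivial for $i=0$. If it holds for $i-1$, then $\mathcal B_i$ contains $V$ and lies within $4a_22^{-i}$ of it.

Consider a non-exceptional frequency $T\in[2^i/4^L,2^i]$ used in step $i$. If $T\ge1$, then $\mathcal E_T$ and Lemma 1 place the maximizer within $a_1/T$ of $V$. If $T<1$, the same holds because $d\le1$. By (10),

$$
d(W_i,V)\le3\cdot4^La_12^{-i}=a_22^{-i},
$$

which completes the induction. The later steps move the estimate by at most $2a_22^{-j}$ in total. Hence $d(\tilde V,V)\le3a_22^{-j}$.

By (14), $N\Psi(T)\ge B^{-1}(T_N/T)^\beta$ for $1\le T\le T_N$. Apply Lemma 4 with $k\beta\ge3$ and sum over the dyadic frequencies. This gives

$$
\mathrm P\big(d(\tilde V,V)>3a_22^{-j}\big)\le C(2^j/T_N)^3\qquad\text{for }1\le2^j\le T_N.
$$

Therefore

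$$
\mathrm E[d^2(\tilde V,V)]\le CT_N^{-2}+C\sum_{1\le2^j\le T_N}4^{-j}(2^j/T_N)^3\le CT_N^{-2}.
$$

*Part 2.* Let $\lambda\ge2$ be a constant, and let $t$ be the least dyadic number that is at least $\lambda T_N$. Apply Lemma 3 with $\delta=c_1\epsilon/t$ and $G'=G$, and let $\bar T\to\infty$.

Since $N\Psi(2T_N)<1$, condition (14) bounds the right side of (24) by $C\lambda^{-\beta/2}N^{-1/2}$. For large $\lambda$ this is at most $1/(2\sqrt N)$. The two-point argument then gives a worst-case MSE of at least $\delta^2/16\ge cT_N^{-2}$. □

### D. Proof of Proposition 1

We use a compactness fact. Let $f(\omega,\mathbf v)\ge0$ be continuous, with $\omega$ in a compact set. If $\mathrm P(f(\omega,\mathbf v)=0)=0$ for every $\omega$, then

$$
\sup_\omega\mathrm P(f(\omega,\mathbf v)\le r)\to0\qquad\text{as }r\to0. \tag{36}
$$

Otherwise, a convergent sequence of values of $\omega$ and the reverse Fatou lemma would give a zero set of positive probability.

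We first show that the $S$-mass of the tube in (2) tends to zero with $r$, uniformly in $W$ and $\boldsymbol\theta$.

In case 1, let $\mathbf e\in V$ be a leading right singular vector of $\mathbf P_W^\perp\mathbf P_V$. This matrix has norm $d(V,W)$, so $\|\mathbf P_W^\perp\mathbf v\|\ge d(V,W)|\mathbf e^H\mathbf v|$ for $\mathbf v\in V$. The norm of $\mathbf A^H(\boldsymbol\theta)\mathbf e$ is bounded below on $\Theta$. The assertion follows from (36), applied to $|\mathbf y^H\mathbf s|$ with $\mathbf y$ on the unit sphere.

In case 2, any $2q$ distinct steering vectors are independent. Hence $\mathbf A(\boldsymbol\theta)\mathbf s\notin V_{\boldsymbol\vartheta}$ for $\boldsymbol\vartheta\ne\boldsymbol\theta$. Let $\dot{\mathbf A}$ contain the derivatives of the steering vectors. At $\boldsymbol\vartheta=\boldsymbol\theta$, the derivative of $\mathbf P_{V_{\boldsymbol\vartheta}}^\perp\mathbf A(\boldsymbol\theta)\mathbf s$ with respect to $\boldsymbol\vartheta$ is $-\mathbf P_V^\perp\dot{\mathbf A}\,\mathrm{diag}(\mathbf s)$. It is injective because $[\mathbf A,\dot{\mathbf A}]$ has rank $2q$. By compactness,

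$$
\|\mathbf P_W^\perp\mathbf A(\boldsymbol\theta)\mathbf s\|\ge c'\,d(V,W)
$$

for some $c'>0$, uniformly in $W$, $\boldsymbol\theta$ and the finitely many values of $\mathbf s$. The tube thus has zero $S$-mass for small $r$.

Now fix a small $\zeta>0$. Rescale the data so that $G(1)\ge1/2$ and $\int e^{-\|\mathbf v\|^2}dS\ge1-\zeta$. Then choose $r$ so that every tube has $S$-mass at most $\zeta$. The weighted mass of $V$ exceeds the $\mu$-mass of each tube by at least

$$
(1-\epsilon)(1-2\zeta)-\epsilon\ \ge\ 1-2\epsilon_0-2\zeta,
$$

which is positive for small $\zeta$.

If $O(W)=0$ for all $W\in\mathcal V$, then (36) also makes the $O$-mass of every tube at most $\zeta$ for small $r$. The margin is then at least $1-\epsilon-3\zeta$, which is positive for any $\epsilon<1$ once $\zeta$ is small. In both cases, take $\eta$ to be the smaller of the margin and $1/2$. □
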